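\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathrm e}
\newcommand{\rd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\nH}[1]{\left|#1\right|_H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fn}{\mathfrak n}
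\newcommand{\tin}{t_{\rm in}}
\newcommand{\yin}{y_{\rm in}}
\newcommand{\ophi}{\overline\phi}
\newcommand{\oT}{\overline T}
\newcommand{\hy}{\widehat y}
\newcommand{\ty}{\widetilde y}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Receding horizon stabilization with short horizons]{Carleman-weighted output-based receding horizon control: stabilizing Lipschitz semilinear heat equations with arbitrarily short horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Receding horizon control without terminal conditions is usually shown to be stabilizing by taking the prediction horizon long enough. We show that the horizon $T$ can instead be prescribed, and be arbitrarily short, for nonautonomous heat equations with Dirichlet boundary conditions, bounded convection, and a globally Lipschitz $C^1$ reaction term. It suffices to penalize the state with a time-independent Carleman weight $\e^{s\phi(x)}$, with $s$ of order $1/T$, and to use order $s^d$ indicator actuators and sensors, placed in two arbitrary cubes inside the domain. Inputs are unconstrained. For all sampling times up to $T/2$, the output-based closed loop is globally exponentially stable and robust against forcing and measurement errors. Without such errors it is nearly optimal for the weighted cost, up to the effect of the initial estimation error. If $s$ is of order $\tau^{-2}$, where $\tau$ is the minimal sampling time, then approximate stationary points that are no worse than the zero input can replace global minimizers. Finally, a condition number exponential in $1/T$ is necessary for any invertible penalization of norm at least one that keeps the closed-loop cost within twice the optimum for all potentials in a large enough ball of $L^\infty$.
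\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded connected open set that is convex or has a $C^\infty$ boundary. In $H=L^2(\Omega)$ we study the plant
\begin{equation}\label{plant}
\dot y+Ay+\cN(t,y)=Bu+\fd,\qquad y(0)=y_0,\qquad w=\cZ y+\fn,
\end{equation}
where $A=-\Delta$ has domain $\mathrm D(A)=H^2(\Omega)\cap H^1_0(\Omega)$ and
\[
\cN(t,y)=b(x,t)\cdot\nabla y+f(x,t,y).
\]
The field $b$ is bounded. The function $f$ is $C^1$ and globally Lipschitz in $y$, and vanishes at $y=0$. The unconstrained input $u(t)\in\R^M$ drives $M$ actuators, and the output $w(t)\in\R^S$ comes from $S$ sensors. The initial state $y_0$, the forcing error $\fd$, and the measurement error $\fn$ are unknown.

Output-based receding horizon control (ORHC) repeatedly minimizes
\[
\int_{t_n}^{t_n+T}\nH{Qy(t)}^2+|u(t)|^2\,\rd t
\]
along the error-free model, starting from an estimate of $y(t_n)$, and applies the resulting input up to the next concatenation time $t_{n+1}$. There is no terminal cost and no terminal constraint.

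For linear equations, Azmi and Rodrigues \cite{AR24} proved that ORHC is stabilizing under stabilizability and detectability assumptions, provided that $T$ is large enough and the times $t_n$ are selected online. They ask how $Q$ should be tuned in order to shorten the horizon or to increase the decay rate. They also ask whether the times $t_n$ can be fixed beforehand, and whether the loop is robust.

The horizon determines both the size of the online problems and how far ahead the coefficients must be known. We show that, once $Q$ and the number of actuators and sensors may be tuned, \emph{every positive horizon is long enough}. We also determine the order of the price to be paid.

\subsection{Main contributions}
Fix two cubes $\omega$ and $\cO$ inside $\Omega$, however small. We take as $Q$ the multiplication by $\e^{s\phi}$, where $\phi$ depends only on $\Omega$ and $\omega$. If $\Omega$ is convex and $\omega$ has center $x_\omega$ and side $2r_\omega$, one may take
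\begin{equation}\label{phi-explicit}
\phi(x)=2-\exp\Bigl(-\frac{3|x-x_\omega|^2}{2r_\omega^2}\Bigr).
\end{equation}
We place order $s^d$ actuators in $\omega$ and order $s^d$ sensors in $\cO$. The constants below depend only on the geometry, on bounds for $b$ and $\partial_yf$, and on an upper bound for $T$.

\begin{enumerate}
\item \emph{Arbitrary horizons} (Theorem~\ref{T:main}). If $s\ge C/T$, then ORHC is globally exponentially stabilizing with rate $\gamma=cs^{3/2}$, and it is input-to-state stable with respect to $(\fd,\fn)$. This holds for all sampling times in $(0,T/2]$, fixed or varying. With exact data, the closed-loop weighted cost is at most $(1+\e^{-\gamma T})^2$ times the infinite-horizon optimum.
\item \emph{No global optimization} (Theorem~\ref{T:inexact}). If the sampling times lie in $[\tau,T]$ and $s\ge C/\tau^2$, then the same stability estimate holds when each problem is solved only up to an approximate stationary point that is no worse than the zero input.
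\item \emph{Optimal order} (Corollary~\ref{C:sharp}). For $s=C/T$ the condition number of $Q$ is at most $\e^{C'/T}$. Conversely, let $Q$ be any invertible operator of norm at least one for which the closed-loop cost is within twice the optimum, for all potentials in a large enough ball of $L^\infty$. Then its condition number is at least $c\,\e^{c/T}$.
\end{enumerate}
In particular, no choice of $\rho\ge1$ in the usual penalization $Q=\sqrt\rho\,\mathbf 1$ achieves this performance for short horizons. The converse in (3) concerns transients and costs. It is not a statement about asymptotic stability alone.

\subsection{Some related literature}
Stability proofs without terminal conditions typically start from a bound of the value function by a multiple of the stage cost, or of another state measure. They then require a horizon that is long in relation to this multiple; see \cite{GR08,Gru09,RA12,KZG23}, and \cite{AK19} for nonautonomous parabolic equations. In our setting no spatial weight makes the multiple of the stage cost small (Remark~\ref{R:beta}), so a different mechanism is needed.

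The closest works are \cite{AR24} and its sequel \cite{AR26}. The latter treats semilinear equations locally by state feedback, and linear equations by output feedback. Both require a large horizon and online sampling. On the other hand, they allow penalizations of finite rank and other boundary conditions, which we do not.

The idea of designing the stage cost so as to shorten the horizon appears in \cite{Gru09,AG12}. A spatially weighted energy was used for the one-dimensional wave equation in \cite{AGW10}. With terminal conditions, short horizons and inexact optimization are classical in finite dimensions \cite{KP77,SMR99}. Stabilization of nonautonomous equations by finitely many actuators in a prescribed subdomain goes back to \cite{BRS11}, where the feedback comes from an infinite-horizon problem.

Several of our tools are borrowed. Lemmas~\ref{L:carleman} and~\ref{L:corrector} are versions, with nonsingular weights, of the Carleman estimate and the duality construction of Fursikov and Imanuvilov \cite{FI96}. Exponential time weights were applied to optimality systems in \cite{GSS19}. The differential inequality in Lemma~\ref{L:horizon} is in the spirit of \cite{RA12}. The observer uses a contraction in a Carleman norm, as in \cite{BBE13,ELM23}. The construction in Section~\ref{S:price} pastes solutions together in the manner of Pli\'s \cite{Pli60}; a related obstruction, for equations with multiplicative noise, is given in \cite{HL26}. The main new point is that a Carleman weight in the stage cost makes the value function almost independent of the horizon, in the relative sense, as soon as the horizon exceeds $C/s$.

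\subsection{Contents}
Section~\ref{S:orhc} describes the controller, and Section~\ref{S:stab} proves its stabilizing property. The lower bound is in Section~\ref{S:price}. Section~\ref{S:concl} discusses limitations and open questions.

\section{Output based receding horizon control}\label{S:orhc}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and scalar product of functions of time with values in $H$, in a power of $H$, or in a Euclidean space. The time interval is indicated when it is not clear from the context. By the \emph{model} we mean the equation
\begin{equation}\label{model}
\dot y+Ay+\cN(t,y)=Bu.
\end{equation}

\subsection{Actuators and sensors}
Let $\omega$ and $\cO$ be open cubes with closures in $\Omega$, and let $\vartheta\in(0,1]$. Cut $\omega$ into $M$ congruent cubes $K_j$ of side $h_\omega$, and choose measurable sets $\omega_j\subseteq K_j$ with $|\omega_j|\ge\vartheta|K_j|$. Put
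\[
\Phi_j=|\omega_j|^{-1/2}1_{\omega_j},\qquad Bu=\sum_{j=1}^Mu_j\Phi_j .
\]
The sensors $\Psi_1,\dots,\Psi_S$ are obtained from $\cO$ in the same way, with side $h_\cO$, and $\cZ y=((y,\Psi_j)_H)_{j\le S}$. Thus $B$ and $\cZ^*$ are isometries. A chessboard of actuators and sensors inside a single cube is one possibility.

\subsection{The cost functional}
Fix $\eta\in C^\infty(\overline\Omega)$ such that
\begin{equation}\label{eta}
\nabla\eta\ne0\ \text{ in }\overline\Omega\setminus\omega,\qquad \partial_{\mathbf n}\eta\le0\ \text{ a.e. on }\partial\Omega .
\end{equation}
For convex $\Omega$ take $\eta=-\frac12|x-x_\omega|^2$. For smooth $\Omega$ there is a smooth $\eta$ that is positive in $\Omega$, vanishes on $\partial\Omega$, and has no critical point in $\overline\Omega\setminus\omega$; see \cite{FI96} and \cite[Lem.~2.68]{Cor07}. Define
\begin{equation}\label{phi}
k_\eta=\max_{\overline\Omega}|D^2\eta|,\qquad
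\lambda=\frac{2k_\eta+1}{\min_{\overline\Omega\setminus\omega}|\nabla\eta|^2},\qquad
\psi=\e^{\lambda\eta},\qquad \phi=1+\max\psi-\psi ,
\end{equation}
where $|D^2\eta|$ is the operator norm. Then $\phi\ge1$, and in the convex case we obtain \eqref{phi-explicit}.

Given $s\ge1$, let $Q$ be the multiplication by $\e^{s\phi}$. For $T\in(0,\infty]$ set
\[
\cJ_T(u;\tin,\yin)=\int_{\tin}^{\tin+T}\ell(t)\,\rd t,\qquad \ell=\nH{Qy}^2+|u|^2,\qquad \cV_T(\tin,\yin)=\inf_u\cJ_T(u;\tin,\yin),
\]
where $y$ solves \eqref{model} with $y(\tin)=\yin$.

\subsection{Observer design}\label{sS:obs}
Let $\phi_\cO$ be the function \eqref{phi} built for $\cO$ instead of $\omega$, and let $\ophi$ be the larger of $\max\phi$ and $\max\phi_\cO$. With the constant $c_0$ of Lemma~\ref{L:carleman} below, put
\[
\delta=\frac{16(\ophi+2)}{c_0s}.
\]
The estimate $\hy$ is right-continuous and starts from a guess $\hy_0\in H$. On each interval $[k\delta,(k+1)\delta)$ it solves the model with the applied input, and at the end of the interval it is reset.

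We describe the reset for $k=0$; the others are obtained by shifting time. On the space $\cX=H^1_0((0,\delta),H)\cap L^2((0,\delta),\mathrm D(A))$ define
\begin{align*}
\cK v&=\bigl(\Theta_\cO(\dot v+Av),\ s^{3/2}\Theta_\cO\cZ^*\cZ v\bigr),&
\Theta_\cO&=\exp\bigl(-c_0s^2\delta^{-1}(t-\tfrac\delta2)^2-s\phi_\cO\bigr),\\
\cR(v)&=\bigl(-\Theta_\cO\cG(v),\ s^{3/2}\Theta_\cO\cZ^*(w-\cZ\hy)\bigr),&
\cG(v)&=\cN(t,\hy+v)-\cN(t,\hy).
\end{align*}
By Lemma~\ref{L:observer}, the linear least-squares iteration
\begin{equation}\label{iter}
v_0=0,\qquad v_{i+1}=\argmin_{v\in\cX}\|\cK v-\cR(v_i)\|
\end{equation}
converges to some $\widehat v\in\cX$. We solve the model on $(\frac\delta2,\delta)$ with the applied input, starting from $\hy(\frac\delta2)+\widehat v(\frac\delta2)$, and take the final value as $\hy(\delta)$. Only past inputs, outputs, and coefficients are used.

\subsection{The algorithm}
Algorithm~\ref{alg} runs in parallel with the observer. The times $t_n$ may be prescribed or chosen online, and we always assume that $t_n\to\infty$. Computing times are neglected.

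\begin{algorithm}[ht]
\caption{Carleman-weighted ORHC}\label{alg}
\begin{algorithmic}[1]
\REQUIRE horizon $T$; weight parameter $s$; guess $\hy_0$.
\STATE $t_0\gets0$;
\FOR{$n=0,1,2,\dots$}
\STATE read $\hy(t_n)$ from the observer;
\STATE\label{st:opt} compute a minimizer $u^n$ of $\cJ_T(\cdot\,;t_n,\hy(t_n))$, with predicted state $y^n$;
\STATE choose $t_{n+1}\in(t_n,t_n+T]$ and apply $u_{\rm orh}=u^n$ to the plant on $[t_n,t_{n+1})$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical strategy}
In the weighted norm, a residual in the equation can be removed at relative cost $s^{-3/2}$, provided that the control may start a time $C/s$ earlier. We deduce that, after an initial layer of length $C/s$, the stage cost of an optimal trajectory decays at rate $cs^{3/2}$ \emph{relative to its total cost}. Inside the layer we have no such information, so we never try to show that one sampling step decreases the value function. We use instead that the closed-loop trajectory over a time $T/2$ is itself a competitor in an optimal control problem. It must therefore have spent almost the entire value.

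\section{Stabilizing property of the ORHC input}\label{S:stab}

\subsection{Assumptions}
Fix arbitrary numbers $L\ge0$ and $\oT\ge1$. All finite horizons are at most $\oT$. The letters $C,c,s_0$ denote positive constants that may change from line to line. They, and all other constants, depend only on the \emph{data} $(\Omega,\omega,\cO,\phi,\phi_\cO,\vartheta,L,\oT)$. The next two assumptions are in force throughout this section.

\begin{assumption}\label{A:model}
The field $b$ is measurable with $|b|\le L$. The function $f$ is measurable in $(x,t)$ and $C^1$ in $y$, with $f(x,t,0)=0$ and $|\partial_yf|\le L$. The errors $\fd$ and $\fn$ take values in $H$ and $\R^S$, and
\[
\nu\coloneqq\sup_{t\ge0}\bigl(\|\fd\|_{(t,t+1)}+\|\fn\|_{(t,t+1)}\bigr)<\infty .
\]
\end{assumption}

\begin{assumption}\label{A:mesh}
We have $\max\{h_\omega,h_\cO\}\le c_0/s$, with $c_0$ as in Lemma~\ref{L:carleman}.
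\end{assumption}

Assumption~\ref{A:mesh} can be met with $M+S\le Cs^d$. Assumption~\ref{A:model} is preserved when an uncontrolled solution is subtracted, so stabilization to trajectories is included.

We use two standard facts. First, $\cJ_T$ has a minimizer for $T<\infty$, by coercivity and the Aubin--Lions lemma. It is G\^ateaux differentiable, with $\frac12(\nabla\cJ_T(u),v)=(Qy,Qz)+(u,v)$, where
\begin{equation}\label{linearized}
\dot z+Az+b\cdot\nabla z+\partial_yf(x,t,y)z=Bv,\qquad z(\tin)=0 .
\end{equation}
Second, let $y_1,y_2$ be right-continuous and solve $\dot y_i+Ay_i+\cN(t,y_i)=F_i$, apart from finitely many jumps. By Gronwall's inequality, for $0\le t-t'\le2\oT$,
\begin{equation}\label{gronwall}
\nH{(y_1-y_2)(t)}\le C\Bigl(\nH{(y_1-y_2)(t')}+\|F_1-F_2\|_{(t',t)}+\sum_{\text{jumps in }(t',t]}\nH{\text{jump}}\Bigr).
\end{equation}
In particular, with $K=C\e^{s\ophi}\ge1$ and $T\le\oT$,
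\begin{equation}\label{Vlip}
\cJ_T(0;t,y_1)\le K^2\nH{y_1}^2,\qquad \bigl|\cV_T(t,y_1)^{1/2}-\cV_T(t,y_2)^{1/2}\bigr|\le K\nH{y_1-y_2}\qquad(y_1,y_2\in H).
\end{equation}

\subsection{Auxiliary results}
We call $g\in W^{2,\infty}_{\rm loc}(\R)$ \emph{admissible} if $|g'|\le c_0s^2$ and $|g''|\le c_0s^3$, and we then write $\Theta=\e^{g(t)-s\phi(x)}$.

\begin{lemma}\label{L:carleman}
There is $c_0\in(0,1]$ such that, for $s\ge s_0$, $h_\omega\le c_0/s$, and admissible $g$,
\begin{equation}\label{carleman}
s^3\|\Theta p\|^2+s\|\Theta\nabla p\|^2\le C\|\Theta(\pm\dot p+Ap)\|^2+Cs^3\|\Theta BB^*p\|^2
\end{equation}
for all $p\in H^1(\R,H)\cap L^2(\R,\mathrm D(A))$ with compact support in time. The same holds with $(\phi_\cO,h_\cO,\cZ^*\cZ)$ in place of $(\phi,h_\omega,BB^*)$.
\end{lemma}

\begin{proof}
By time reversal it suffices to treat the minus sign. With $\xi=\Theta p$ we have $\Theta(\dot p+\Delta p)=P_1\xi+P_2\xi$, where
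\[
P_1\xi=\Delta\xi+(s^2|\nabla\psi|^2-g')\xi,\qquad P_2\xi=\dot\xi-2s\nabla\psi\cdot\nabla\xi-s(\Delta\psi)\xi .
\]
Let $m=(2k_\eta+1)\lambda\psi$. On $\partial\Omega$ we have $\xi=0$ and $\nabla\xi=(\partial_{\mathbf n}\xi)\mathbf n$. Integration by parts gives
\begin{align*}
(P_1\xi,P_2\xi)&=\iint 2sD^2\psi(\nabla\xi,\nabla\xi)+\Bigl(2s^3D^2\psi(\nabla\psi,\nabla\psi)+\tfrac12g''-\tfrac s2\Delta^2\psi\Bigr)\xi^2\\
&\qquad-s\int_\R\!\int_{\partial\Omega}\partial_{\mathbf n}\psi\,|\partial_{\mathbf n}\xi|^2,\\
(P_1\xi,-sm\xi)&=\iint sm|\nabla\xi|^2+\Bigl(-s^3m|\nabla\psi|^2+smg'-\tfrac s2\Delta m\Bigr)\xi^2 .
\end{align*}
The boundary term is nonnegative by \eqref{eta}. Since $D^2\psi=\lambda\psi(D^2\eta+\lambda\nabla\eta\otimes\nabla\eta)$, the choices in \eqref{phi} yield
\begin{align*}
2D^2\psi(\nabla\xi,\nabla\xi)+m|\nabla\xi|^2&\ge\lambda\psi|\nabla\xi|^2&&\text{in }\Omega,\\
2D^2\psi(\nabla\psi,\nabla\psi)-m|\nabla\psi|^2&\ge\lambda\psi|\nabla\psi|^2\ge c&&\text{in }\Omega\setminus\omega .
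\end{align*}
Adding the two identities, we obtain
\begin{align*}
cs\|\nabla\xi\|^2+(cs^3-Cc_0s^3-Cs)\|\xi\|^2-Cs^3\|1_\omega\xi\|^2&\le(P_1\xi,P_2\xi-sm\xi)\\
&\le\tfrac12\|P_1\xi+P_2\xi\|^2+Cs^2\|\xi\|^2 .
\end{align*}
Note that $\Theta\nabla p=\nabla\xi-s\xi\nabla\psi$. For small $c_0$ and large $s$ we therefore get \eqref{carleman} with $1_\omega p$ in place of $BB^*p$, with a constant that remains valid if $c_0$ is decreased.

The Poincar\'e inequality in $K_j$ gives
\[
|p|_{L^2(K_j)}\le\vartheta^{-1/2}\bigl(|(p,\Phi_j)_H|+2h_\omega|\nabla p|_{L^2(K_j)}\bigr).
\]
Moreover, $sh_\omega\le1$ implies
\begin{equation}\label{cell}
\sup_{K_j}\Theta(\cdot,t)\le C\inf_{K_j}\Theta(\cdot,t).
\end{equation}
Hence $s^3\|\Theta1_\omega p\|^2\le Cs^3\|\Theta BB^*p\|^2+Cc_0^2s\|\Theta\nabla p\|^2$. The last term is absorbed for small $c_0$. The proof for $\cO$ is the same.
\end{proof}

\begin{lemma}\label{L:corrector}
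Let $s\ge s_0$, let $g$ be admissible, and let $a,b$ be measurable and bounded by $L$ on $\Omega\times\R$. If $\Theta^{-1}F\in L^2(\R,H)$, then there is a solution $(z,v)$ of
\[
\dot z+Az+b\cdot\nabla z+az=Bv+F,\qquad t\in\R,
\]
such that
\[
s^{3/2}\|\Theta^{-1}z\|+s^{1/2}\|\Theta^{-1}\nabla z\|+s^{1/2}\sup_t\nH{\Theta^{-1}z}+\|\Theta^{-1}Bv\|\le C\|\Theta^{-1}F\| .
\]
\end{lemma}

\begin{proof}
Suppose first that $a=0$ and $b=0$. For $p\in C_c^\infty(\R,\mathrm D(A))$, Lemma~\ref{L:carleman} gives
\[
|(F,p)|\le Cs^{-3/2}\|\Theta^{-1}F\|\,\bigl\|\bigl(\Theta(-\dot p+Ap),\,s^{3/2}\Theta BB^*p\bigr)\bigr\| .
\]
Apply the Riesz theorem in the closure of the space of these pairs. We find $\xi_1,\xi_2$, linear in $F$, with $\|\xi_i\|\le Cs^{-3/2}\|\Theta^{-1}F\|$ and
\[
(F,p)=(\xi_1,\Theta(-\dot p+Ap))+s^{3/2}(\xi_2,\Theta BB^*p).
\]
Thus $z=\Theta\xi_1$ and $v=-s^{3/2}B^*(\Theta\xi_2)$ satisfy $\dot z+Az=Bv+F$ in the sense of distributions. Expanding in eigenfunctions of $A$, we see that $z$ is the usual solution issued from $z(t')$, for almost every $t'$. So it is locally a strong solution. The bound for $\Theta^{-1}z$ is immediate, and that for $\Theta^{-1}Bv$ follows from \eqref{cell}. Testing the equation with $\Theta^{-2}z$ gives
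\[
\tfrac{\rd}{\rd t}\nH{\Theta^{-1}z}^2+\nH{\Theta^{-1}\nabla z}^2\le Cs^2\nH{\Theta^{-1}z}^2+s^{-2}\nH{\Theta^{-1}(F+Bv)}^2 .
\]
We integrate from times $t'\to-\infty$ along which $\nH{\Theta^{-1}z}\to0$, and obtain the two remaining bounds.

Denote this solution by $z[F]$. The linear map $F\mapsto(b\cdot\nabla+a)z[F]$ has norm at most $Cs^{-1/2}\le\frac12$ with respect to $\|\Theta^{-1}\cdot\|$. In the general case we solve $\widetilde F+(b\cdot\nabla+a)z[\widetilde F]=F$ by a Neumann series, and take the pair associated with $\widetilde F$.
\end{proof}

From now on we write
\begin{equation}\label{params}
T_0=\frac{4(\ophi+1)}{c_0s},\qquad \mu=c_1s^{3/2},\qquad\gamma=\frac{\mu}{32},
\end{equation}
where $c_1\in(0,c_0/2]$ is fixed in the next lemma. That lemma is the key estimate, and it holds for every input.

\begin{lemma}\label{L:decay}
There is $c_1>0$ such that, for $s\ge s_0$, $T\le\oT$, all $(\tin,\yin)$, and all inputs $u$,
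\[
\int_{\tin}^{\tin+T}\e^{2\mu(t-\tin-T_0)_+}\ell(t)\,\rd t\le2\cJ_T(u;\tin,\yin)+2\e^{2\mu T}\|\nabla\cJ_T(u;\tin,\yin)\|^2 .
\]
\end{lemma}

\begin{proof}
Take $\tin=0$ and call the left-hand side $\cE$. Put $\rho=\e^{\mu(t-T_0)_+}$, $\zeta=\rho^2-1$, and $a=\partial_yf(x,t,y)$. The pair $(\zeta y,\zeta u)$ solves \eqref{linearized} with the extra term $-F$ on the right-hand side, where
\[
F=-\dot\zeta y-\zeta\bigl(ay-f(x,t,y)\bigr),\qquad |F|\le2(\mu+L)\rho^2|y|\,1_{(T_0,T)} .
\]
Extend $a,b,F$ by zero outside $(0,T)$. Let
\[
g(t)=\mu(t-T_0)-\frac{c_0s^2}{4T_0}(T_0-t)_+^2\quad\text{for }t\ge0,
\]
continued by its tangent line for $t<0$. This function is admissible, and $g(0)\le-(\ophi+1)s$. On $(0,T)$ we have $\Theta^{-1}\ge\rho^{-1}\e^{s\phi}$, with equality for $t\ge T_0$. Hence $\|\Theta^{-1}F\|\le2(\mu+L)\cE^{1/2}$.

Let $(z_1,v_1)$ be the pair given by Lemma~\ref{L:corrector}. Since $\phi\ge1$, on $(0,T)$ we have
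\[
\|\rho^{-1}Qz_1\|\le Cs^{-3/2}\|\Theta^{-1}F\|,\qquad \|\rho^{-1}v_1\|\le C\e^{-s}\|\Theta^{-1}F\|,
\]
and also $\nH{z_1(0)}\le C\e^{-(\ophi+1)s}\|\Theta^{-1}F\|$. Let $z_2$ solve the linearized equation with zero input and $z_2(0)=-z_1(0)$. Then
\[
\|Qz_2\|\le C\e^{s\ophi}\nH{z_1(0)}\le C\e^{-s}\|\Theta^{-1}F\|.
\]
Consequently, if $c_1$ is small and $s$ is large,
\[
\|\rho^{-1}Q(z_1+z_2)\|^2+\|\rho^{-1}v_1\|^2\le Cs^{-3}(\mu+L)^2\cE\le\tfrac1{16}\cE .
\]
The pair $(z,v)=(\zeta y+z_1+z_2,\ \zeta u+v_1)$ solves \eqref{linearized} exactly. By the Cauchy--Schwarz inequality,
\[
\tfrac12(\nabla\cJ_T(u),v)=\int_0^T\zeta\ell\,\rd t+(Qy,Q(z_1+z_2))+(u,v_1)\ge\cE-\cJ_T(u)-\tfrac14\cE .
\]
On the other hand, $\|v\|\le\e^{\mu T}\|\rho^{-1}v\|\le2\e^{\mu T}\cE^{1/2}$. So the left-hand side is at most $\frac14\cE+\e^{2\mu T}\|\nabla\cJ_T(u)\|^2$, and the claim follows.
\end{proof}

\begin{lemma}\label{L:horizon}
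Let $s\ge s_0$, $8T_0\le T\le\oT$, and $\varepsilon=\e^{-\mu T/4}$. Then, for all $(\tin,\yin)$,
\[
\cV_{T''}(\tin,\yin)\le\e^{\varepsilon(T''-T')/T}\,\cV_{T'}(\tin,\yin)\qquad\text{whenever}\quad\tfrac T2\le T'\le T''\le T .
\]
\end{lemma}

\begin{proof}
Take $\tin=0$. Testing the model with $Q^2y$ shows that its uncontrolled solutions satisfy $\frac{\rd}{\rd t}\nH{Qy}^2\le\kappa\nH{Qy}^2$, with $\kappa=Cs^2\ge1/T_0$. Hence the zero input, applied for a time $r$ from a state $y_1$, costs at most $\beta(r)\nH{Qy_1}^2$, where $\beta(r)=(\e^{\kappa r}-1)/\kappa$.

Let $(y,u)$ be optimal for the horizon $T'$, and let $W(r)=\int_{T'-r}^{T'}\ell\,\rd t$. Switching the input off at time $T'-r$ cannot lower the cost. Therefore
\[
W(r)\le\beta(r)\nH{Qy(T'-r)}^2\le\beta(r)W'(r)\quad\text{for a.e. }r .
\]
It follows that $W(r)/(1-\e^{-\kappa r})$ is nondecreasing. Its limit as $r\to0$ is at least $\kappa^{-1}\nH{Qy(T')}^2$. We evaluate it at $r=1/\kappa$ and use Lemma~\ref{L:decay} with $\nabla\cJ_{T'}(u)=0$. As $T'-2T_0\ge T/4$, we get
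\[
\nH{Qy(T')}^2\le2\kappa W(1/\kappa)\le4\kappa\,\e^{-2\mu(T'-2T_0)}\cV_{T'}\le4\kappa\varepsilon^2\cV_{T'} .
\]
Now extend $u$ by zero. For $r\le1/\kappa$ we have $\beta(r)\le2r$, so $\cV_{T'+r}\le(1+8\kappa\varepsilon^2r)\cV_{T'}$. Since $\varepsilon\le\e^{-2\mu T_0}=\e^{-c\sqrt s}$, we have $8\kappa\varepsilon\oT\le1$ for large $s$. Thus $\cV_{T'+r}\le\e^{\varepsilon r/T}\cV_{T'}$, and we conclude by subdividing $[T',T'']$.
\end{proof}

\begin{lemma}\label{L:observer}
Let $s\ge s_0$. For every input the iteration \eqref{iter} converges, and the error $z=y-\hy$ between the plant and the observer satisfies
\[
\nH{z((k+1)\delta)}\le\e^{-s}\nH{z(k\delta)}+\e^{Cs}\nu,\qquad k=0,1,2,\dots
\]
\end{lemma}

\begin{proof}
Take $k=0$; we may assume $\delta\le1$. On $\cX$ we have $\|\dot v+Av\|^2=\|\dot v\|^2+\|Av\|^2$, so $\|\cK\cdot\|$ is a complete norm. The time-dependent part of the exponent of $\Theta_\cO$, continued by its tangent lines outside $(0,\delta)$, is admissible. By Lemma~\ref{L:carleman},
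\[
\|\cR(v)-\cR(v')\|\le L\|\Theta_\cO(v-v')\|+L\|\Theta_\cO\nabla(v-v')\|\le\tfrac12\|\cK(v-v')\|
\]
for large $s$. Since $\cK v_{i+1}$ is the orthogonal projection of $\cR(v_i)$ onto $\cK\cX$, the iteration is a contraction. For the same reason its limit satisfies
\[
\|\cK(\widehat v-v)\|\le2\|\cK v-\cR(v)\|\qquad\text{for all }v\in\cX .
\]

Take $v=\chi z$, where $\chi\in C_c^\infty((0,\delta),[0,1])$ equals $1$ on $[\frac\delta4,\frac{3\delta}4]$ and $|\dot\chi|\le Cs$. From $\dot z+Az+\cG(z)=\fd$ we get
\[
\cK v-\cR(v)=\Bigl(\Theta_\cO\bigl(\dot\chi z+\cG(\chi z)-\chi\cG(z)+\chi\fd\bigr),\ s^{3/2}\Theta_\cO\cZ^*\bigl((\chi-1)\cZ z-\fn\bigr)\Bigr).
\]
The convection term is linear, so $|\cG(\chi z)-\chi\cG(z)|\le2L|z|$. All terms containing $z$ vanish on $[\frac\delta4,\frac{3\delta}4]$. Outside this interval $\Theta_\cO\le\e^{-(\ophi+2)s}$, and $\Theta_\cO\le1$ everywhere. With \eqref{gronwall}, we obtain for $\xi=\widehat v-\chi z$ that
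\[
\|\cK\xi\|\le Cs^{3/2}\bigl(\e^{-(\ophi+2)s}\nH{z(0)}+\nu\bigr).
\]
On $I=(\frac\delta2-s^{-2},\frac\delta2)$ we have $\Theta_\cO\ge\e^{-1-s\ophi}$. Duhamel's formula, averaged over initial times in $I$, and Lemma~\ref{L:carleman} give
\[
\nH{\xi(\tfrac\delta2)}\le s\|\xi\|_I+s^{-1}\|\dot\xi+A\xi\|_I\le C\e^{s\ophi}\|\cK\xi\| .
\]
Finally, $\xi(\frac\delta2)=(\hy+\widehat v-y)(\frac\delta2)$. So \eqref{gronwall} yields $\nH{z(\delta)}\le C(\nH{\xi(\frac\delta2)}+\nu)$, which implies the claim for large $s$.
\end{proof}

We record what this means for Algorithm~\ref{alg}. Let $y_{\rm orh}$ be the state of the plant. Let $\ty$ be the concatenation of the predictions, that is, $\ty=y^n$ on $[t_n,t_{n+1})$. It solves the model with input $u_{\rm orh}$, apart from the jumps $e_n=\hy(t_n)-y^{n-1}(t_n)$. Put
\[
\Lambda_0(t)=\e^{-\gamma t}\nH{y_0-\hy_0}+\nu,\qquad \Lambda(t)=\Lambda_0(t)+\e^{-\gamma t}\nH{y_0}.
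\]

\begin{lemma}\label{L:jumps}
Let $s\ge s_0$ and $T\le\oT$. Whatever inputs $u^n$ are used in step~\ref{st:opt},
\[
\sum_{k\colon t_n<t_k\le t_n+T}\nH{e_k}+\sup_{t_n\le t<t_{n+1}}\nH{y_{\rm orh}(t)-\ty(t)}\le\e^{Cs}\Lambda_0(t_n).
\]
\end{lemma}

\begin{proof}
We have $\gamma\delta\le s$ for large $s$. By Lemma~\ref{L:observer} and \eqref{gronwall}, $\nH{y_{\rm orh}(t)-\hy(t)}\le\e^{Cs}\Lambda_0(t)$ for all $t$. Since $\ty(t_n)=\hy(t_n)$, the supremum is bounded by \eqref{gronwall}.

As $y_{\rm orh}$ is continuous, a jump of $\hy$ at time $t$ has norm at most $\e^{Cs}\Lambda_0(t)$. By \eqref{gronwall}, $\nH{e_k}$ is at most $C$ times the sum of the norms of the jumps of $\hy$ in $(t_{k-1},t_k]$. There are at most $1+\oT/\delta\le Cs$ such jumps in $(t_n,t_n+T]$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{T:main}
There is $C_*>0$, depending only on the data, with the following property. Let
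\[
0<T\le\oT,\qquad s\ge C_*/T,
\]
and let Assumptions~\ref{A:model} and~\ref{A:mesh} hold. Let $\gamma=c_1s^{3/2}/32$ and $D=\exp(C_*(s+\gamma T))$. Run Algorithm~\ref{alg} with any times $t_n\to\infty$ such that $0<t_{n+1}-t_n\le T/2$. Then $\gamma T\ge2$ and, for all $y_0,\hy_0\in H$ and $t\ge0$,
\begin{equation}\label{ISS}
\nH{y_{\rm orh}(t)}+\|u_{\rm orh}\|_{(t,t+T)}\le D\Bigl(\e^{-\gamma t}\bigl(\nH{y_0}+\nH{y_0-\hy_0}\bigr)+\nu\Bigr).
\end{equation}
If $\nu=0$, then in addition
\begin{equation}\label{subopt}
\cJ_\infty(u_{\rm orh};0,y_0)^{1/2}\le(1+\e^{-\gamma T})\,\cV_\infty(0,y_0)^{1/2}+D\nH{y_0-\hy_0}.
\end{equation}
\end{theorem}

\begin{proof}
For large $C_*$ we have $s\ge s_0$, $T\ge8T_0$, and $\gamma T\ge2$. So Lemma~\ref{L:horizon} applies, with $\varepsilon=\e^{-8\gamma T}\le\e^{-16}$. We write $\lesssim$ for inequalities that hold up to a factor $\exp(C(s+\gamma T))$.

\emph{One step.} Let $v_n=\cV_T(t_n,\hy(t_n))^{1/2}$, and let $\ell_n$ be the cost of $(y^n,u^n)$ on $(t_n,t_{n+1})$. The rest of this pair has duration $T-(t_{n+1}-t_n)\ge T/2$ and cost $v_n^2-\ell_n$. By Lemma~\ref{L:horizon} and \eqref{Vlip},
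\[
v_{n+1}\le\e^{\varepsilon(t_{n+1}-t_n)/(2T)}(v_n^2-\ell_n)^{1/2}+K\nH{e_{n+1}} .
\]
The triangle inequality in $\R^2$ then gives, for every $\Sigma\ge0$,
\begin{equation}\label{onestep}
(v_{n+1}^2+\ell_n+\Sigma)^{1/2}\le\e^{\varepsilon(t_{n+1}-t_n)/(2T)}(v_n^2+\Sigma)^{1/2}+K\nH{e_{n+1}} .
\end{equation}

\emph{One block.} Let $\sigma_0=0$, and let $\sigma_{j+1}$ be the first $t_n$ with $t_n\ge\sigma_j+T/2$. Then $T/2\le\sigma_{j+1}-\sigma_j\le T$. Define
\[
X_j=\cV_T(\sigma_j,\hy(\sigma_j))^{1/2},\qquad \Sigma_j=\sum_{\sigma_j\le t_n<\sigma_{j+1}}\ell_n,\qquad E_j=K\sum_{\sigma_j<t_n\le\sigma_{j+1}}\nH{e_n} .
\]
Iterating \eqref{onestep}, we find
\begin{equation}\label{upper}
X_{j+1}^2+\Sigma_j\le\e^{\varepsilon}(X_j+E_j)^2 .
\end{equation}
For a lower bound on $\Sigma_j$, solve the model on $(\sigma_j,\sigma_{j+1})$ with input $u_{\rm orh}$, starting from $\hy(\sigma_j)$ and without jumps. By \eqref{gronwall}, the solution $\overline y$ satisfies $\|Q(\overline y-\ty)\|\le E_j$. It is a competitor for the horizon $\sigma_{j+1}-\sigma_j$, so Lemma~\ref{L:horizon} gives
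\[
\Sigma_j^{1/2}+E_j\ge\cV_{\sigma_{j+1}-\sigma_j}(\sigma_j,\hy(\sigma_j))^{1/2}\ge\e^{-\varepsilon/2}X_j .
\]
Hence $\Sigma_j\ge\e^{-\varepsilon}X_j^2-2X_jE_j$. Inserting this in \eqref{upper}, we obtain
\[
X_{j+1}^2\le3\varepsilon X_j^2+6X_jE_j+2E_j^2\le4\varepsilon X_j^2+11\varepsilon^{-1}E_j^2 ,
\]
and therefore
\begin{equation}\label{contraction}
X_{j+1}\le\e^{-2\gamma T}X_j+4\e^{4\gamma T}E_j .
\end{equation}

\emph{Stability.} Lemma~\ref{L:jumps} gives $E_j\lesssim\Lambda_0(\sigma_j)$, and \eqref{Vlip} gives $X_0\lesssim\Lambda(0)$. We also have $\Lambda(\sigma_j)\le\e^{\gamma T}\Lambda(\sigma_{j+1})$ and $\e^{-\gamma T}\le\frac12$. By \eqref{contraction} and induction, and then by \eqref{upper},
\[
X_j+\Sigma_j^{1/2}\lesssim\Lambda(\sigma_j)\qquad\text{uniformly in }j .
\]
This bounds the input in \eqref{ISS}.

Since $\e^{s\phi}\ge1$, there is $t'\in(\sigma_j,\sigma_{j+1})$ with $\nH{\ty(t')}^2\le2\Sigma_j/T\le Cs\Sigma_j$. Comparing $\ty$ with zero in \eqref{gronwall}, we get for $t\in[\sigma_{j+1},\sigma_{j+2})$ that
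\[
\nH{\ty(t)}\le C\bigl(\nH{\ty(t')}+\Sigma_j^{1/2}+\Sigma_{j+1}^{1/2}+E_j+E_{j+1}\bigr)\lesssim\Lambda(t).
\]
For $t<\sigma_1$ we argue in the same way with $t'=0$. By Lemma~\ref{L:jumps}, $\nH{y_{\rm orh}(t)-\ty(t)}\lesssim\Lambda_0(t)$. This proves \eqref{ISS}.

\emph{Suboptimality.} Let $\nu=0$. By Lemma~\ref{L:jumps},
\[
|(E_j)|_{\ell^2}+\|Q(y_{\rm orh}-\ty)\|_{(0,\infty)}\lesssim\nH{y_0-\hy_0}.
\]
By \eqref{upper} and \eqref{contraction},
\[
\Bigl(\sum_j\Sigma_j\Bigr)^{1/2}\le\e^{\varepsilon/2}\bigl(|(X_j)|_{\ell^2}+|(E_j)|_{\ell^2}\bigr),\qquad
|(X_j)|_{\ell^2}\le\frac{X_0+4\e^{4\gamma T}|(E_j)|_{\ell^2}}{1-\e^{-2\gamma T}} .
\]
Here $\sum_j\Sigma_j$ is the total cost of $(\ty,u_{\rm orh})$, and $X_0\le\cV_\infty(0,y_0)^{1/2}+K\nH{y_0-\hy_0}$. Since $\gamma T\ge2$, we have $\e^{\varepsilon/2}(1-\e^{-2\gamma T})^{-1}\le1+\e^{-\gamma T}$. Now \eqref{subopt} follows.
\end{proof}

For nonlinear $f$ the functional $\cJ_T$ need not be convex, and its global minimizers may be out of reach. With a steeper weight they are not needed.

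\begin{theorem}\label{T:inexact}
After enlarging $C_*$, the following holds. Let $0<\tau\le T\le\oT$ and $s\ge C_*/\tau^2$, and let Assumptions~\ref{A:model} and~\ref{A:mesh} hold. Run Algorithm~\ref{alg} with $\tau\le t_{n+1}-t_n\le T$, taking in step~\ref{st:opt} any input $u^n$ such that
\begin{equation}\label{tol}
\cJ_T(u^n;t_n,\hy(t_n))\le\cJ_T(0;t_n,\hy(t_n)),\qquad \|\nabla\cJ_T(u^n;t_n,\hy(t_n))\|\le\e^{-\mu T}\nH{\hy(t_n)} .
\end{equation}
Then \eqref{ISS} holds.
\end{theorem}

\begin{proof}
By \eqref{tol} and \eqref{Vlip}, the integral in Lemma~\ref{L:decay} is at most $4K^2\nH{\hy(t_n)}^2$. Let $t\in[t_n,t_n+T]$. If $t\ge t_n+1/\mu$, choose $t'\in(t-1/\mu,t)$ with $\nH{y^n(t')}^2\le\mu\int_{t-1/\mu}^t\ell$. Otherwise take $t'=t_n$. Using \eqref{gronwall} and $\mu T_0\le C\sqrt s$, we get in both cases
\begin{equation}\label{squeeze}
\nH{y^n(t)}\le\e^{Cs-\mu(t-t_n)}\nH{\hy(t_n)} .
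\end{equation}
Since $\mu\tau\ge c_1\sqrt{C_*}\,s$, for large $C_*$ this gives
\[
\nH{\hy(t_{n+1})}\le\e^{-\mu(t_{n+1}-t_n)/2}\nH{\hy(t_n)}+\nH{e_{n+1}} .
\]
We have $\nH{e_{n+1}}\lesssim\Lambda(t_{n+1})$ by Lemma~\ref{L:jumps}. Also $\Lambda(t_n)\le\e^{\gamma(t_{n+1}-t_n)}\Lambda(t_{n+1})$ and $\e^{-(\mu/2-\gamma)\tau}\le\frac12$. By induction, $\nH{\hy(t_n)}\lesssim\Lambda(t_n)$ uniformly in $n$.

The bound for the state now follows from \eqref{squeeze} and Lemma~\ref{L:jumps}. For the input, note that $\|u^n\|\le K\nH{\hy(t_n)}$, and that $(t,t+T)$ meets at most $2+T/\tau\le Cs$ sampling intervals.
\end{proof}

\begin{remark}
Both conditions in \eqref{tol} can be checked online. The first holds for every descent method started at $u=0$. The second is a stopping rule proportional to the size of the estimate, similar to the dynamic tolerance used in the simulations of \cite{AR24}. Theorem~\ref{T:inexact} also covers the online rule of \cite{AR24} for choosing $t_{n+1}$.
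\end{remark}

\section{The price of a short horizon}\label{S:price}

For $s=C_*/T$, both the condition number of $Q$ and the constant $D$ are at most $\e^{C/T}$. We show that this order cannot be improved, even for the linear equation
\begin{equation}\label{linear}
\dot y+Ay+a(x,t)y=Bu,\qquad y(0)=y_0,
\end{equation}
and with full knowledge of the state. For fixed $y_0$, we say that a map $a\mapsto u[a]\in L^2_{\rm loc}([0,\infty),\R^M)$ has \emph{preview $T$} if $u[a]=u[\overline a]$ on $(0,t)$ whenever $a=\overline a$ on $\Omega\times(0,t+T)$.

\begin{theorem}\label{T:lower}
There are $L_0,c>0$ and $y_0\in H$ with $\nH{y_0}=1$, depending only on $\Omega$ and $\omega$, with the following property. For every set of actuators in $\omega$, every $T\in(0,1]$, and every map with preview $T$, the corresponding solutions of \eqref{linear} satisfy
\[
\sup_{|a|_{L^\infty}\le L_0}\|y\|_{(0,\infty)}\ge c\,\e^{c/T}.
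\]
\end{theorem}

\begin{corollary}\label{C:sharp}
There are $h_0,c,C>0$ such that the following holds for all $T\in(0,1]$. Consider Algorithm~\ref{alg} for \eqref{linear}, with $\hy=y$, with prescribed times such that $0<t_{n+1}-t_n\le T/2$, and with an arbitrary boundedly invertible $Q\in\mathcal L(H)$ of norm at least $1$. Call $Q$ \emph{suitable} if $\cJ_\infty(u_{\rm orh};0,y_0)\le2\cV_\infty(0,y_0)$ for all $y_0\in H$ and all $a$ with $|a|_{L^\infty}\le L_0$.
\begin{enumerate}
\item If $h_\omega\le h_0T$, there is a suitable $Q$ with $|Q|_{\mathcal L(H)}|Q^{-1}|_{\mathcal L(H)}\le\e^{C/T}$.
\item If $h_\omega\le h_0$, every suitable $Q$ satisfies $|Q|_{\mathcal L(H)}|Q^{-1}|_{\mathcal L(H)}\ge c\,\e^{c/T}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use Theorem~\ref{T:main} with $L=L_0$, $\oT=1$, $\nu=0$, and $\hy_0=y_0$. Then $\hy=y$ by Lemma~\ref{L:observer}. Let $h_0=c_0/C_*$. Part (1) is \eqref{subopt} with $s=C_*/T$, because $(1+\e^{-2})^2<2$.

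For (2), let $\nH{y_0}=1$. Theorem~\ref{T:main} with horizon $1$ and $s=C_*$ provides an input with $\|y\|^2+\|u\|^2\le C$. For the given $Q$, it follows that $\cV_\infty(0,y_0)\le C|Q|_{\mathcal L(H)}^2$. If $Q$ is suitable, then $\|y_{\rm orh}\|\le C|Q|_{\mathcal L(H)}|Q^{-1}|_{\mathcal L(H)}$. The finite-horizon minimizers are unique, so the algorithm has preview $T$, and Theorem~\ref{T:lower} applies.
\end{proof}

\subsection{A family of potentials}
After a translation, we may assume that $\{|x|\le3r\}\subset\Omega\setminus\overline\omega$ for some $r>0$. In the rest of this section, constants depend only on $r$ and $d$.

\begin{lemma}\label{L:family}
There are $L_0>0$, $n_0\in\mathbb N$, and $\pi_*\in H\setminus\{0\}$, and, for $n\ge n_0$, numbers $\theta_n,\beta_n>0$ and functions $\pi_n\in H$ supported in $\{|x|\le r\}$, such that
\[
\nH{\pi_n}\le\beta_n,\qquad\sum_{n\ge n_0}\sum_{i\ge0}\e^{-i\theta_n}\beta_n<\infty,
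\]
and such that the following holds. To each family of signs $\varsigma=(\varsigma_{n,i})_{n\ge n_0,\,i\ge0}$ corresponds a potential $a_\varsigma$ with $|a_\varsigma|\le L_0$. Its restriction to the time interval $(0,t)$ depends only on the signs with $i\theta_n<t$. Every solution $y\in L^2((0,\infty),H)$ of \eqref{linear} with $a=a_\varsigma$ satisfies $|(y(i\theta_n),\pi_n)_H|\le\beta_n\|y\|$ and
\begin{equation}\label{identity}
(y_0,\pi_*)_H+\sum_{n,i}\varsigma_{n,i}\,\e^{-i\theta_n}\,(y(i\theta_n),\pi_n)_H=0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Pulses.} We first work with one variable $\varrho\ge0$. For large $n$ let
\begin{gather*}
x_n=r-\tfrac1n,\qquad l_n=x_{n+1}-x_n,\qquad \theta_n=\frac{l_n^2}{24n},\qquad \alpha_n=\e^{-2n(n-1)},\\
Z_n=\bigl[x_n+\tfrac{l_n}n,\,x_n+\tfrac{2l_n}n\bigr],\qquad Y_n=\bigl[x_{n+1}-\tfrac{3l_n}n,\,x_{n+1}+\tfrac{3l_n}n\bigr]\supset Z_{n+1}.
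\end{gather*}
Let $\chi_n$ be a smooth cutoff that vanishes to the left of $Z_n$ and to the right of $Z_{n+2}$, equals $1$ between them, and has its first two derivatives bounded by $n^C$. Let $G(\varrho,\sigma)=\sigma^{-1/2}\e^{-\varrho^2/(4\sigma)}$ for $\sigma>0$, and $G=0$ for $\sigma\le0$. Define
\[
q_n(\varrho,t)=\alpha_n\chi_n(\varrho)\,G(\varrho-x_n,3\theta_n-t)\,1_{t\ge0},\qquad P_n(\varrho,t)=\sum_{i\ge0}\varsigma_{n,i}\,q_n(\varrho,t-i\theta_n).
\]
At each time at most three pulses of $P_n$ are present. Their second arguments in $G$ are $\sigma$, $\sigma-\theta_n$, and $\sigma-2\theta_n$, with $\sigma\in(2\theta_n,3\theta_n]$. The first of them is always present.

Let $R_n=(\partial_t+\partial_\varrho^2)P_n$, computed away from the times $i\theta_n$. It involves only $G$, $\partial_\varrho G$, and derivatives of $\chi_n$, and it is supported in $Z_n\cup Z_{n+2}$. For large $n$ we claim that
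\begin{equation}\label{three}
\begin{gathered}
|P_n|+|R_n|\le n^C\alpha_n\ \text{ everywhere},\qquad |P_n|+|R_n|\le n^C\alpha_n\e^{-8n}\ \text{ on }Z_{n+2},\\
|P_n|\ge\alpha_n\e^{-3n}\ \text{ on }Y_n .
\end{gathered}
\end{equation}
With $X=\varrho^2/(4\sigma)$ we have $G=2\varrho^{-1}X^{1/2}\e^{-X}$ and $|\partial_\varrho G|=4\varrho^{-2}X^{3/2}\e^{-X}$. The first bound holds because $\varrho-x_n\ge l_n/n$ on the support of $\chi_n$. The second holds because $(\varrho-x_n)^2/(12\theta_n)=8n+O(1)$ on $Z_{n+2}$. Both are valid pulse by pulse.

On $Y_n$ we have $\chi_n=1$ and $(\varrho-x_n)^2/(4\theta_n)=6n+O(1)$. So the first pulse has modulus at least $c\,\alpha_n\theta_n^{-1/2}\e^{-3n}$. In this range $G$ increases with its second argument, and $\frac{\theta_n}{\sigma-\theta_n}-\frac{\theta_n}{\sigma}\ge\frac16$. Hence the other two pulses are at most $C\e^{-n}$ times the first. This proves \eqref{three}.

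\emph{Pasting.} On $Z_{n+1}$ only $P_{n-1}$, $P_n$, and $P_{n+1}$ can be nonzero, and $R_n=0$. Since $\alpha_{n+1}=\e^{-4n}\alpha_n$, the bounds \eqref{three} give there
\[
|P_{n\pm1}|+|R_{n\pm1}|\le n^C\alpha_n\e^{-4n}\le n^C\e^{-n}|P_n| .
\]
Fix $n_0$ so large that $x_{n_0}>r/2$ and $|\sum_{k\ge n_0}R_k|\le|\sum_{k\ge n_0}P_k|$ on $Z_{n+1}$ for all $n\ge n_0$.

To deal with $Z_{n_0}$ we add a function $P_*$ that depends neither on time nor on the signs. Start from
\[
\Gamma\bigl(x_{n_0+1}-\max\{\varrho,r/3\}\bigr)_+,
\]
with $\Gamma$ so large that this function exceeds $2+n_0^C\alpha_{n_0}$ on $[0,\max Z_{n_0}]$. Obtain $P_*$ by smoothing its two corners in small neighborhoods. Near the first corner, $P_*\ge1$ and all $P_n$ vanish. We take the neighborhood of the second corner inside $Y_{n_0}$, to the left of $Z_{n_0+1}$, and so small that $|P_*|\le\frac12\alpha_{n_0}\e^{-3n_0}$ on it.

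Put $P=P_*+\sum_{n\ge n_0}P_n$ and $R=P_*''+\sum_{n\ge n_0}R_n$. On $Z_{n_0}$ and on the two neighborhoods we have $|P|\ge c$ and $|R|\le C$. On the sets $Z_{n+1}$, $n\ge n_0$, we have $|R|\le|P|$. Elsewhere $R=0$. Thus $|R|\le C|P|$, uniformly in the signs.

\emph{The potential.} Let $m$ be a smooth positive function on $\R^d$ that equals $|x|^{(1-d)/2}$ for $|x|\ge r/4$. If $F$ is smooth and is constant on $[0,r/4]$, then $\Delta(mF(|x|))=mF''+(\Delta m)F$. With the convention $0/0=0$, define
\[
a_\varsigma=\Bigl(\frac{R}{P}(|x|,t)+\frac{\Delta m}{m}-1\Bigr)1_{|x|<r},\qquad\pi_*=mP_*(|x|),\qquad\pi_n=m\,q_n(|x|,0).
\]
This potential is uniformly bounded and depends on the signs as stated.

Test \eqref{linear} on $(i\theta_n,\infty)$ with $p_{n,i}=\e^{-t}m\,q_n(|x|,t-i\theta_n)$, and on $(0,\infty)$ with $p_*=\e^{-t}\pi_*$. These functions vanish on $\omega$. Writing $\mathcal P=\partial_t+\Delta-a_\varsigma$, we get
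\[
\e^{-i\theta_n}(y(i\theta_n),\pi_n)_H=-\int_{i\theta_n}^\infty(y,\mathcal Pp_{n,i})_H\,\rd t,\qquad (y_0,\pi_*)_H=-\int_0^\infty(y,\mathcal Pp_*)_H\,\rd t .
\]
The first bound in \eqref{three}, applied to a single pulse, gives the stated estimates with $\beta_n=Cn^C\alpha_n$. It also allows us to sum these identities with the signs $\varsigma_{n,i}$. Since
\[
\mathcal Pp_*+\sum_{n,i}\varsigma_{n,i}1_{t>i\theta_n}\mathcal Pp_{n,i}=\e^{-t}m\Bigl(R-\frac RP\,P\Bigr)=0,
\]
we arrive at \eqref{identity}.
\end{proof}

\subsection{Proof of Theorem~\ref{T:lower}}
Take $y_0=\pi_*/\nH{\pi_*}$, and suppose that the supremum $Y$ in the statement is finite. Consider two families of signs that differ only at $(n,i)$. Put $t=i\theta_n$ and $t'=(t-T)_+$. The two potentials agree up to time $t$, so the inputs agree up to time $t'$. The difference $z$ of the two states therefore satisfies $z(t')=0$, and it solves the homogeneous equation in $\{|x|<3r\}\times(t',t)$.

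Let $\varphi=\chi\,\e^{-k(|x|-r)_+}$, where $k=r/(4T)$ and $\chi$ is a cutoff supported in $\{|x|<3r\}$ that equals $1$ on $\{|x|\le2r\}$. Testing with $\varphi^2z$ gives
\[
\tfrac12\tfrac{\rd}{\rd t}\nH{\varphi z}^2\le\nH{z\nabla\varphi}^2+L_0\nH{\varphi z}^2\le(2k^2+L_0)\nH{\varphi z}^2+C\e^{-2kr}\nH z^2 .
\]
Hence $\nH{\varphi z(t)}^2\le C\e^{4k^2T-2kr}Y^2=C\e^{-r^2/(4T)}Y^2$, and so
\begin{equation}\label{flip}
|(z(i\theta_n),\pi_n)_H|\le C\e^{-r^2/(8T)}\beta_nY .
\end{equation}

Let $I$ be a finite set of indices. Average \eqref{identity} over all choices of the signs indexed by $I$, the other signs being $+1$. For $(n,i)\in I$ we pair the families that differ only at $(n,i)$ and use \eqref{flip}. This gives
\[
\nH{\pi_*}\le C\e^{-r^2/(8T)}Y\sum_{(n,i)\in I}\e^{-i\theta_n}\beta_n+Y\sum_{(n,i)\notin I}\e^{-i\theta_n}\beta_n .
\]
Letting $I$ exhaust all indices, we conclude that $Y\ge c\,\e^{r^2/(8T)}$. \qed

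\begin{remark}\label{R:beta}
Let $Q$ be the multiplication by any function bounded above and below by positive constants. Suppose that, for $a=0$, we have $\cV_\infty(0,y)=(\Pi y,y)_H\le\beta\nH{Qy}^2$ for all $y$. Then $\beta\ge1/(2L_0)$.

Indeed, the Riccati feedback $u=-B^*\Pi y$, applied to \eqref{linear} with $|a|\le L_0$, gives
\[
\tfrac{\rd}{\rd t}(\Pi y,y)_H\le-\nH{Qy}^2-2(\Pi y,ay)_H\le-(1-2\beta L_0)\nH{Qy}^2 .
\]
This feedback has preview $T$ for every $T>0$. If $2\beta L_0<1$, it would bound $\|y\|$ uniformly in $a$, contradicting Theorem~\ref{T:lower} as $T\to0$. So Theorem~\ref{T:main} cannot be obtained by making $\beta$ small.
\end{remark}

\section{Conclusions}\label{S:concl}

For Dirichlet heat equations with bounded convection and a globally Lipschitz $C^1$ reaction term, ORHC without terminal conditions can work with any prescribed horizon. The actuators and sensors can be confined to arbitrary cubes, provided that their number grows like $T^{-d}$. The results are analytical, and we have not optimized the constants or carried out simulations.

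\subsection{On the state-penalization operator $Q$}
Increasing the single parameter $s$ shortens the admissible horizon like $1/s$ and increases the decay rate like $s^{3/2}$. The first relation is optimal in the sense of Corollary~\ref{C:sharp}. We do not know whether the exponent $3/2$ or the number of actuators and sensors is optimal. We also do not know whether the condition number must be exponential in $1/T$ if one asks for asymptotic stability with no bound on the cost.

\subsection{On the sampling times}
For the weight used here, the sampling time may be fixed beforehand and may be arbitrarily small. The constants in Theorem~\ref{T:main} do not depend on it. Our argument does not address the same question for the semidefinite penalizations of \cite{AR24,AR26}.

\subsection{Robustness}
The gain from $(\fd,\fn)$ to the state is finite, but our bound for it is $\e^{C/T}$ when $s=C_*/T$. By Theorem~\ref{T:lower}, transients exponentially large in $1/T$ are unavoidable, in the worst case over large enough classes of potentials, for every controller with preview $T$. Input constraints and superlinear reaction terms are therefore likely to need further ideas. Neumann boundary conditions would require a different version of Lemma~\ref{L:carleman}.

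\end{document}
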